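# Sharp Good-Subset-Selection Guarantees for Pairwise Screening of Normal Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pairwise screening rule discards every system whose estimate trails another's by more than a threshold. Eckman and Henderson [2018] lifted the indifference-zone guarantee of such rules to a guarantee of retaining a good system, assuming a triangle inequality for the thresholds. We determine what survives without that inequality, for normal observations, indifference-zone parameter $\delta$, and confidence $1-\alpha>1/2$.

For independent systems and nonrandom thresholds, we find the exact worst-case probability, over all valid rules and numbers of systems, of retaining a system within $c\delta$ of the best. It equals $(1-\alpha)/2$ at $c=1$ and first reaches $1-\alpha$ at $c=2$. The Screen-to-the-Best procedure has the same worst case at $c=1$, and its sharp multiplier is $c=\sqrt2$. The extremal examples use unequal variances, many systems, and large samples. The version of the procedure for common random numbers has worst case zero for every $c$. A simple modification restores the full guarantee, but any repair can be costly. For some known covariance matrices, every rule that delivers the guarantee from the same data retains $\Omega(k/(\log k)^{5/2})$ of the $k$ systems on average in a slippage configuration, where Screen-to-the-Best retains fewer than three.

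# 1 Introduction

When a simulation study compares many systems, it is common to sample each one briefly and discard those that look clearly inferior. Rules for doing so go back to Gupta [1965]. A standard choice under unknown and unequal variances is the Screen-to-the-Best procedure of Nelson et al. [2001], which is also the first stage of their NSGS selection procedure. It carries an indifference-zone (IZ) guarantee: a best system that leads all others by at least $\delta$ is retained with probability at least $1-\alpha$.

A decision-maker rarely knows that such a lead exists. It is more useful to know that, whatever the means, some system within $\delta$ of the best is retained with probability at least $1-\alpha$. This is a guarantee on the probability of good subset selection (PGSS). Eckman and Henderson [2018, Theorem 4] derived it from the IZ guarantee for pairwise rules that satisfy a mild invariance condition and a triangle inequality. The inequality makes eliminations transitive. They noted that Screen-to-the-Best violates it when $\delta>0$, so their theorem leaves that procedure undecided.

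This paper determines how far their theorem extends without transitivity. Throughout, $\alpha<1/2$. We make three contributions for normal observations.

1. Under independent sampling, the worst-case PGSS of Screen-to-the-Best is exactly $(1-\alpha)/2$. The nominal level holds at tolerance $\sqrt2\,\delta$ and at no smaller multiple of $\delta$. These worst cases are over all means, variances, sample sizes, and numbers of systems.

2. For all pairwise rules with the IZ guarantee, independent estimators, and nonrandom thresholds, we find the exact worst-case tradeoff between tolerance and confidence. For this class the sharp tolerance is $2\delta$.

3. Under common random numbers (CRN), no positive confidence survives at any fixed multiple of $\delta$. We give a modified rule that restores the PGSS guarantee. We also show that, even with a known covariance matrix, any repair using the same data can inflate the expected subset size by a factor nearly linear in the number of systems.

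The observation that chains of eliminations obstruct a proof is not ours. It is the reason transitivity appears in Nelson et al. [2001] and Eckman and Henderson [2018]. The latter paper also gives a selection procedure that has the IZ guarantee and lacks the good-selection guarantee, but that procedure deliberately avoids the best-looking systems. Every pairwise rule studied here retains the best-looking system. We know of no earlier proof that Screen-to-the-Best lacks the PGSS guarantee, and of no earlier sharp bounds for intransitive rules.

Lifting results for procedures that select one system include those of Nelson and Matejcik [1995] and Guiard [1996]. Sullivan and Wilson [1989] and van der Laan [1992] give subset-selection procedures aimed at good systems. For recent work on screening and its guarantees, see Eckman et al. [2020], Zhao et al. [2023], and Zhao and Eckman [2026].

Section 2 defines the rules and goals. Section 3 treats independent sampling and Section 4 treats CRN. Section 5 presents the repair and the lower bound on its cost, and Section 6 lists open questions.

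# 2 Pairwise Screening and Its Guarantees

Fix $\alpha\in(0,1/2)$ and $\delta>0$. Let $\Phi$ be the standard normal distribution function and let $z_\alpha=\Phi^{-1}(1-\alpha)$. There are $k\ge2$ systems, with means $\mu=(\mu_1,\dots,\mu_k)$ and estimators $Y_1,\dots,Y_k$. Larger means are better.

A *pairwise rule* is specified by finite thresholds $W_{ij}=W_{ji}\ge0$. System $j$ *eliminates* System $i$ if $Y_j-Y_i>W_{ij}$. The rule returns the systems that are not eliminated,

$$I=\{i: Y_j-Y_i\le W_{ij}\text{ for all }j\ne i\}.$$

The preference zone $\mathrm{PZ}(\delta)$ consists of the configurations in which one mean exceeds all others by at least $\delta$. In a *slippage configuration*, all of these gaps equal $\delta$. In the terminology of Eckman and Henderson [2018], the IZ guarantee is

$$\mathbb P_\mu(\text{the best system is in }I)\ge1-\alpha\quad\text{for all }\mu\in\mathrm{PZ}(\delta).\tag{Goal PCSS-PZ}$$

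For $c\ge1$, let $\mathcal G_c=\{i:\mu_i>\max_j\mu_j-c\delta\}$ be the set of good systems at tolerance $c\delta$, and let $\mathcal B_c$ be its complement. Write $\mathrm{PGSS}(c)=\mathbb P_\mu(I\cap\mathcal G_c\neq\emptyset)$. The stronger guarantee is

$$\mathrm{PGSS}(1)\ge1-\alpha\quad\text{for all }\mu.\tag{Goal PGSS}$$

Both goals are defined in the same way for any other random subset.

Eckman and Henderson [2018] prove that Goal PCSS-PZ implies Goal PGSS under the following two conditions. We keep their label for the first.

*(C9) For every set $A$ of systems, the joint law of $(Y_i, W_{ij}: i,j\in A)$ is unaffected by the means outside $A$.*

*(T) $W_{i\ell}\le W_{ij}+W_{j\ell}$ for all distinct $i,j,\ell$.*

## 2.1 Distributional Assumptions

Write $Z_i=Y_i-\mu_i$. In all of our normal models, the joint law of $(Z,W)$ does not depend on $\mu$, so Condition (C9) holds. Slippage configurations are then least favorable in the preference zone, and Goal PCSS-PZ is equivalent to

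$$\mathbb P(Z_j-Z_i\le\delta+W_{ij}\text{ for all }j\ne i)\ge1-\alpha\quad\text{for every }i.\tag{1}$$

We use the following assumption in Section 3.

**Assumption 1** *The errors $Z_i$ are independent, and $Z_i\sim\mathcal N(0,\tau_i^2)$ with $\tau_i>0$.*

## 2.2 The Screen-to-the-Best Procedure

**Procedure 1:** Screen-to-the-Best [Nelson et al., 2001]

**Setup:** Choose $n\ge2$. Let $t$ be the $(1-\alpha)^{1/(k-1)}$ quantile of Student's distribution with $n-1$ degrees of freedom.

**Sampling:** Take $n$ i.i.d. normal observations from each system, independently across systems.

**Estimation:** Let $Y_i$ be the sample mean of System $i$, and let $S_i^2$ be its sample variance divided by $n$. Set $D_{ij}=t(S_i^2+S_j^2)^{1/2}$.

**Screening:** Return $I$ with thresholds $W_{ij}=(D_{ij}-\delta)^+$.

Nelson et al. [2001] prove that Procedure 1 achieves Goal PCSS-PZ for all variances and every $\delta>0$. Since $\delta+W_{ij}=\max(D_{ij},\delta)$, letting $\delta\downarrow0$ in (1) gives

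$$\mathbb P(Z_j-Z_i\le D_{ij}\text{ for all }j\ne i)\ge1-\alpha\quad\text{for every }i.\tag{2}$$

# 3 Independent Sampling

## 3.1 Counterexample to Goal PCSS-PZ Implies Goal PGSS

A precisely estimated system can have a zero threshold against each of two noisy systems whose mutual threshold is positive. If its mean lies between theirs, it can eliminate the better one and be eliminated by the worse one. Proposition 1 quantifies this effect.

**Proposition 1** *Let $k\ge3$, $p=1-(1-\alpha)^{1/(k-1)}$, and $h=\Phi^{-1}(1-p)$. Let $c\ge1$, $0<x<ch$, and $m\in\{1,\dots,k-2\}$. There are means, and positive variances depending on $n$, for which Procedure 1 satisfies*

$$\limsup_{n\to\infty}\mathrm{PGSS}(c)\le(1-p)^{k-2-m}\Big[1-\Phi(-x)\big(1-\Phi(ch-x)^m\big)\Big].\tag{3}$$

The proof is in Appendix A.1. When $m=k-2$, all systems in the example share one variance, except for a nearly deterministic second-best system.

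For instance, take $\alpha=0.05$, $c=x=1$, and $m=k-2$. The right-hand side of (3) is about $0.936$ for $k=10$ and about $0.894$ for $k=100$. Thus ten systems suffice for Goal PGSS to fail when $n$ is large.

## 3.2 Sharp Guarantees for Screen-to-the-Best

**Theorem 1** *For every $\alpha\in(0,1/2)$, Procedure 1 has the following properties.*

*(i) The infimum of $\mathrm{PGSS}(1)$ over all $k$, $n$, means, and variances is $(1-\alpha)/2$.*

*(ii) $\mathrm{PGSS}(\sqrt2)\ge1-\alpha$ for all $k$, $n$, means, and variances. For each $c\in[1,\sqrt2)$, some choice of these gives $\mathrm{PGSS}(c)<1-\alpha$.*

Part (ii) gives a direct remedy. Running Procedure 1 with $\delta/\sqrt2$ in place of $\delta$ delivers Goal PGSS, and no larger multiple of $\delta$ does so for all problems.

*Proof of Theorem 1.* Label the systems so that System 1 is a best system.

(i) Let $g$ have the highest estimator in $\mathcal G_1$, so that no good system eliminates $g$. Suppose that $Z_1\ge0$ and that $Z_b\le tS_b$ for all $b\in\mathcal B_1$. Then $Y_g\ge\mu_1$, and for each bad $b$,

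$$Y_b-Y_g\le tS_b-\delta\le W_{gb}.$$

Hence $g\in I$. The ratios $Z_b/S_b$ are independent Student variables and are independent of $Z_1$. Therefore

$$\mathrm{PGSS}(1)\ge\tfrac12(1-\alpha)^{|\mathcal B_1|/(k-1)}\ge\tfrac12(1-\alpha).$$

For sharpness, fix $x>0$ and $c=1$ in (3), and let $k\to\infty$. Then $h\to\infty$, $kp\to-\log(1-\alpha)$, and $r:=\Phi(x-h)/p\to\infty$. Take $m=\lceil k/\sqrt r\rceil$, which is at most $k-2$ for large $k$. We have $mp\to0$ and $m\Phi(x-h)\ge kp\sqrt r\to\infty$. The right-hand side of (3) therefore tends to $(1-\alpha)\Phi(x)$. Now let $x\downarrow0$.

(ii) Work on the event in (2) with $i=1$. If $1\in I$, a good system is retained. Otherwise, pass from System 1 to a system that eliminates it, and repeat. The estimators strictly increase along this chain, so it ends at some $j\in I$. We claim that

$$Y_j-Y_1>D_{1j}-\sqrt2\,\delta.\tag{4}$$

If the chain has one link, this follows from $W_{1j}\ge D_{1j}-\delta$. Otherwise, let $w$ and $w'$ be the thresholds on its first and last links. Then $Y_j-Y_1>w+w'$. Moreover $tS_1\le\delta+w$ and $tS_j\le\delta+w'$, so

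$$D_{1j}\le\sqrt{(\delta+w)^2+(\delta+w')^2}\le\sqrt2\,\delta+w+w'.$$

This proves (4). Since $Z_j-Z_1\le D_{1j}$, it follows that $\mu_j>\mu_1-\sqrt2\,\delta$.

For sharpness, take $m=1$ and $x=ch/2$. The right-hand side of (3) becomes

$$(1-\alpha)\,\frac{1-\Phi(-ch/2)^2}{(1-p)^2}.$$

As $k\to\infty$, we have $\log(\Phi(-ch/2)^2)\sim-c^2h^2/4$ and $\log p\sim-h^2/2$. If $c<\sqrt2$, then $\Phi(-ch/2)^2>2p$ for large $k$, and the fraction is less than one. Fix such a $k$ and take $n$ large. □

A later selection stage cannot recover a discarded system, so part (i) has an immediate consequence.

**Corollary 1** *Suppose a selection procedure runs Procedure 1 with parameter $\delta$ and error level $\alpha_0\in(0,1/2)$, and then selects a survivor. Over all $k$, $n$, means, and variances, its worst-case probability of selecting a system in $\mathcal G_1$ is at most $(1-\alpha_0)/2$.*

Eckman and Henderson [2018, Section 4] ask how to obtain an overall good-selection guarantee when screening data are reused for selection. Corollary 1 shows that NSGS, with $\delta$ in its screening thresholds, does not have the nominal guarantee at tolerance $\delta$. Discarding the screening data would not help. The corollary does not concern screening stages that protect the best system in every configuration, such as that of Ni et al. [2017].

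## 3.3 Sharp Guarantees for Arbitrary Thresholds

Theorem 1 uses the formula for $W_{ij}$. We now ask what follows from Goal PCSS-PZ alone. Let $\pi(c)$ be the infimum of $\mathrm{PGSS}(c)$ under Assumption 1, taken over all $k$, means, variances, and nonrandom thresholds that achieve Goal PCSS-PZ. The thresholds may depend on the variances in any way.

**Theorem 2** *For $\alpha\in(0,1/2)$ and $1\le c\le2$,*

$$\pi(c)=(1-\alpha)\inf_{z\ge z_\alpha}\frac{\Phi((c-1)z)}{\Phi(z)}.\tag{5}$$

*In particular, $\pi(1)=(1-\alpha)/2$, $\pi(2)=1-\alpha$, and $\pi(c)<1-\alpha$ for $c<2$.*

In this class, Condition (T) can thus be dropped at the price of halving the confidence or doubling the tolerance. Neither price grows with $k$, although chains of eliminations can have $k-1$ links.

The proof uses the inequality of Ehrhard [1983]. It states that if $\gamma$ is a nondegenerate Gaussian measure, $A$ and $A'$ are convex sets with measures in $(0,1)$, and $0\le\lambda\le1$, then

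$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)A')\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(A')).$$

We need the following standard consequence. Banaszczyk and Szarek [1997] use the analogous statement at level $1/2$.

**Lemma 1** *Let $X$ be a nondegenerate normal vector, and let $X'\sim\mathcal N(0,\tau^2)$ be independent of $X$. Let $C$ be a closed convex set such that $F(x):=\mathbb P((X,x)\in C)$ lies in $(0,1)$ for all real $x$. If $\mathbb P((X,X')\in C)\ge1-\alpha$, then $F(0)\ge1-\alpha$.*

*Proof of Lemma 1.* Ehrhard's inequality, applied to the sections of $C$, shows that $\Phi^{-1}\circ F$ is concave. Hence $F(x)\le\Phi(u+sx)$ for all $x$, where $u=\Phi^{-1}(F(0))$ and $s$ is a supergradient at zero. Thus

$$1-\alpha\le\mathbb E F(X')\le\Phi\big(u/\sqrt{1+s^2\tau^2}\big).$$

Since $\alpha<1/2$, we have $u>0$. The right-hand side is therefore at most $\Phi(u)=F(0)$. □

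*Proof of Theorem 2.* We prove the lower bound here. The matching construction is in Appendix A.2.

Normalize so that $\delta=1$ and $\mu_1=\max_i\mu_i=0$. Put $a=c-1\in[0,1]$ and $\mathcal G'=\mathcal G_c\setminus\{1\}$, and let $E=\{I\cap\mathcal G_c\ne\emptyset\}$. If $\mathcal B_c$ is empty, then $E$ is certain. If $\mathcal G'$ is empty, then $\mu\in\mathrm{PZ}(1)$ and $\mathbb P(E)\ge1-\alpha$. The right-hand side of (5) is at most $1-\alpha$, so we may assume that both sets are nonempty.

We condition on whether the event

$$A=\{Y_j<-a\text{ for all }j\in\mathcal G'\}$$

occurs.

*Case 1: $A$ does not occur.* For any fixed $g\in\mathcal G_c$, take $i=g$ in (1) and keep only the constraints for bad systems. Lemma 1 with $X'=Z_g$ gives

$$\mathbb P(Z_b\le1+W_{gb}\text{ for all }b\in\mathcal B_c)\ge1-\alpha.\tag{6}$$

Now condition on $(Y_i:i\in\mathcal G_c)$, which determines whether $A$ occurs, and let $g$ have the highest of these estimators. No good system eliminates $g$, and $Y_g\ge-a$ on $A^c$. On the event in (6), every bad $b$ then satisfies

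$$Y_b-Y_g\le-c+Z_b+a\le W_{gb}.$$

The errors of the bad systems are independent of the conditioning. Hence $\mathbb P(E\mid A^c)\ge1-\alpha$.

*Case 2: $A$ occurs.* Let $w=\min_{j\in\mathcal G'}W_{1j}$, attained at $j_0$, and define the nondecreasing function

$$f(x)=\mathbb P(Z_b\le x+1+W_{1b}\text{ for all }b\in\mathcal B_c).$$

On $A$, no good system eliminates System 1 if $Z_1\ge-a-w$. A bad system $b$ does not eliminate it if $Z_b\le Z_1+1+W_{1b}$. The event $A$ is independent of $Z_1$ and the bad systems' errors, so

$$\mathbb P(E\mid A)\ge\mathbb E\big[f(Z_1)\mathbf 1\{Z_1\ge-a-w\}\big].\tag{7}$$

Next take $i=1$ in (1), and keep only the constraints for $j_0$ and the bad systems. Lemma 1 with $X'=Z_{j_0}$ gives

$$\mathbb E\big[f(Z_1)\mathbf 1\{Z_1\ge-1-w\}\big]\ge1-\alpha.\tag{8}$$

Set $z=(1+w)/\tau_1$. Since $f\le1$, Inequality (8) implies $z\ge z_\alpha$.

The function $u\mapsto\mathbb E[f(Z_1)\mid Z_1\ge u]$ is nondecreasing, and $-a-w\ge-1-w$. Combining (7) and (8) therefore yields

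$$\mathbb P(E\mid A)\ge\Phi\Big(\frac{a+w}{\tau_1}\Big)\frac{1-\alpha}{\Phi(z)}\ge(1-\alpha)\frac{\Phi(az)}{\Phi(z)},$$

where the last step uses $a+w\ge a(1+w)$. In both cases, the conditional probability of $E$ is at least the right-hand side of (5). □

# 4 Common Random Numbers

Now let the $n$ observation vectors be i.i.d. $\mathcal N(\mu,\Sigma)$. We adapt Procedure 1 in the usual way, using paired differences and the Bonferroni inequality.

**Procedure 2:** Screen-to-the-Best with CRN

**Setup:** Let $t$ be the $1-\alpha/(k-1)$ quantile of Student's distribution with $n-1$ degrees of freedom.

**Estimation:** Let $Y_i$ be the sample mean of System $i$. Let $S_{ij}^2$ be the sample variance of the paired differences between Systems $i$ and $j$, divided by $n$.

**Screening:** Return $I$ with thresholds $W_{ij}=(tS_{ij}-\delta)^+$.

In the *known-covariance version*, $S_{ij}^2=\mathrm{Var}(Y_i-Y_j)$ and $t=\Phi^{-1}(1-\alpha/(k-1))$. In either version, $\mathbb P(Z_j-Z_i>tS_{ij})\le\alpha/(k-1)$. A union bound gives (1), so both versions achieve Goal PCSS-PZ.

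**Theorem 3** *Fix $n\ge3$, $c\ge1$, and $\epsilon>0$. For either version of Procedure 2, there are $k$, $\mu$, and a positive definite $\Sigma$ with all correlations positive such that $\mathrm{PGSS}(c)<\epsilon$.*

Independence is therefore essential in Section 3. Under CRN, small errors can add up coherently along a long chain of similar systems.

*Proof of Theorem 3.* Let $\delta=1$ and $k=2m+1$, and index the systems by $j=-m,\dots,m$. Set $\mu_j=-c|j|/m$, so that both endpoints belong to $\mathcal B_c$.

The upper tail at $u$ of Student's distribution with at least two degrees of freedom is $O(u^{-2})$. Hence $t=O(\sqrt m)$ in both versions. Put $s=(mt)^{-1/2}$, so that $ts\to0$ and $ms\to\infty$ as $m\to\infty$.

Let the $r$th observation of System $j$ be $\mu_j+js\sqrt n\,\xi_r$, where $\xi_1,\dots,\xi_n$ are independent standard normals. Then

$$Y_j=\mu_j+js\xi\qquad\text{and}\qquad S_{j,j+1}=sV.$$

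Here $\xi$ is standard normal, and $V$ is the sample standard deviation of the $\xi_r$, or $1$ in the known-covariance version.

With probability tending to one, $tsV<1$ and $s|\xi|>c/m$. On this event, adjacent systems have threshold zero and $Y_j$ is strictly monotone in $j$. Every system except one endpoint is then eliminated by a neighbor. Fix $m$ so that this event has probability greater than $1-\epsilon$.

It remains to adjust $\Sigma$. Add independent normal noise of small variance to every observation, which makes $\Sigma$ positive definite. Strict monotonicity of $Y$ and the conditions $tS_{j,j+1}<1$ are finitely many strict inequalities. They still hold with probability greater than $1-\epsilon$ if the added variance is small enough. Finally, in each replication, add one common normal variable of large variance to all systems. This makes every correlation positive and changes no difference. □

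# 5 Restoring Goal PGSS

## 5.1 Eliminating Only by Survivors

In each counterexample above, the best system can be eliminated by a system that is itself discarded. The next procedure ignores such eliminations.

**Procedure 3:** Elimination by Survivors

**Setup:** Given a pairwise rule, list the systems in decreasing order of $Y_i$ and set $\hat I=\emptyset$.

**Screening:** Go through the list, adding each system to $\hat I$ unless a current member of $\hat I$ eliminates it. Return $\hat I$.

The set $\hat I$ is a classical object. It is the stable set of the acyclic elimination relation, in the sense of von Neumann and Morgenstern [1944].

**Proposition 2** *If a pairwise rule achieves Goal PCSS-PZ and satisfies Condition (C9), then $\hat I$ achieves Goal PGSS. Moreover $I\subseteq\hat I$, with equality under Condition (T).*

Proposition 2 needs neither normality nor independence. It contains the pairwise part of Theorem 4 of Eckman and Henderson [2018], and the first step of its proof is theirs.

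*Proof of Proposition 2.* Let System 1 be a best system, and lower the mean of every other good system to $\mu_1-\delta$. The new configuration lies in $\mathrm{PZ}(\delta)$. Under it, with probability at least $1-\alpha$, no member of the original set $\mathcal B_1$ eliminates System 1. By Condition (C9), the same holds under $\mu$. On that event, either $1\in\hat I$, or a member of $\hat I$ eliminates System 1 and is therefore good.

The inclusion $I\subseteq\hat I$ is immediate. Under Condition (T), eliminations are transitive. Each system outside $I$ is then eliminated by a member of $I$, which precedes it in the list. Hence $\hat I=I$. □

## 5.2 A Lower Bound on Subset Size

One might hope to repair Procedure 2 by retaining only a few more systems. The next result rules this out for every method that uses the same data.

**Theorem 4** *Fix $\alpha\in(0,1/2)$ and $n\ge1$. There is a constant $\kappa>0$, depending only on $\alpha$, such that for all large $k$ there are a positive definite $\Sigma$ and a slippage configuration $\mu$ with the following properties.*

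*(i) The known-covariance version of Procedure 2 has $\mathbb E_\mu|I|<3$.*

*(ii) Let $J$ be any subset computed from the same observations, possibly using $\Sigma$ and randomization. If $J$ achieves Goal PGSS for this $\Sigma$, then*

$$\mathbb E_\mu|J|\ge\kappa\,\frac{k}{(\log k)^{5/2}}.$$

The proof is in Appendix A.3. Since $|J|\le k$, the separation is the largest possible up to the logarithmic factor. The cost is incurred inside the preference zone, where correct and good subset selection are the same event.

# 6 Conclusions and Future Work

Condition (T) cannot simply be removed from the lifting theorem for pairwise rules. For independent normal estimators and nonrandom thresholds, its absence costs exactly a factor of two in confidence or in tolerance. Screen-to-the-Best incurs the full loss in confidence but needs only a factor of $\sqrt2$ in tolerance. Under CRN no fixed factor suffices, and restoring the guarantee can require nearly linear subset sizes.

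Our counterexamples for Procedure 1 take $n$ large. We have not determined its worst case for a fixed small $n$, which may be much closer to the nominal level. The exact worst-case probability of good selection of NSGS also remains open, since Corollary 1 bounds it only from above. A further question is how Theorem 2 changes for general thresholds computed from sample variances.

# Appendix

## A.1 Proof of Proposition 1

Let $\delta=1$. Split Systems $3,\dots,k$ into a set $P$ of size $m$ and a set $Q$ of size $k-2-m$. Give the observations of System $i$ variance $n\tau_i^2$, with the following parameters.

| System | $\mu_i$ | $\tau_i$ |
|---|---|---|
| $1$ | $0$ | $1/h$ |
| $2$ | $-x/h$ | $1/n$ |
| $b\in P$ | $-c$ | $1/h$ |
| $b\in Q$ | $-c$ | $n$ |

Then $\mathcal G_c=\{1,2\}$. Write $Z_i=\tau_i\xi_i$ and $S_i=\tau_iV_{i,n}$. The $\xi_i$ are standard normal, $(n-1)V_{i,n}^2$ is chi-squared with $n-1$ degrees of freedom, and for each $n$ all of these variables are independent. We may construct them on one probability space so that the $\xi_i$ do not depend on $n$ and $V_{i,n}\to1$ almost surely.

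Since $t\to h$, we have $W_{12}\to0$ and $W_{2b}\to0$ for $b\in P$. In addition,

$$Y_2-Y_1\to\frac{-x-\xi_1}{h},\qquad Y_b-Y_2\to\frac{\xi_b-(ch-x)}{h}\quad\text{for }b\in P.$$

Both good systems are therefore eliminated for all large $n$, almost surely on the event

$$F_1=\{\xi_1<-x\}\cap\{\xi_b>ch-x\text{ for some }b\in P\}.$$

For $b\in Q$ and $i\in\{1,2\}$, we have $(Y_b-Y_i-W_{ib})/n\to\xi_b-h$. The same conclusion thus holds on

$$F_2=\{\xi_b>h\text{ for some }b\in Q\}.$$

The events $F_1$ and $F_2$ are independent. By Fatou's lemma,

$$\limsup_{n\to\infty}\mathrm{PGSS}(c)\le\mathbb P(F_2^c)\,\mathbb P(F_1^c),$$

which is the right-hand side of (3). □

## A.2 Proof of the Upper Bound in Theorem 2

Let $\delta=1$ and $a=c-1$. Fix $z>z_\alpha$, $\epsilon\in(0,1)$, and $q$ with $(1-\alpha)/\Phi(z)<q<1$. Note that $q>1-\alpha>1/2$. Use $k=m+3$ systems with the following parameters.

| System | $\mu_i$ | $\tau_i$ |
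|---|---|---|
| $1$ | $0$ | $1/z$ |
| $2$ | $-a-\epsilon$ | $1/m$ |
| $3$ | $-c$ | $m$ |
| $b\ge4$ | $-c$ | $(1-\epsilon/2)/\sqrt{2\log m}$ |

Then $\mathcal G_c=\{1,2\}$. Set

$$W_{12}=0,\qquad W_{13}=m\Phi^{-1}(q),\qquad W_{2b}=0\text{ for }b\ge4,$$

and give every other pair the threshold $m^2$.

As $m\to\infty$, we have $Z_2\to0$ and $\max_{b\ge4}Z_b\to1-\epsilon/2$ in probability. All constraints in (1) with threshold $m^2$ hold simultaneously with probability tending to one. The probability in (1) therefore converges to

- $\Phi(z)q$ for $i=1$,
- $\Phi(z)$ for $i=2$,
- $q$ for $i=3$, and
- $1$ for $i\ge4$, uniformly in $i$ by symmetry.

Each limit exceeds $1-\alpha$, so the rule achieves Goal PCSS-PZ for all large $m$.

Under the stated means, $\max_{b\ge4}Y_b-Y_2\to\epsilon/2$ in probability. System 2 is thus eliminated with probability tending to one. System 1 is retained only if $Y_1\ge Y_2$ and $Y_3-Y_1\le W_{13}$. The probability of this event tends to $\Phi((a+\epsilon)z)\,q$, so

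$$\pi(c)\le\Phi((a+\epsilon)z)\,q.$$

Let $\epsilon\downarrow0$ and $q\downarrow(1-\alpha)/\Phi(z)$, and take the infimum over $z>z_\alpha$. By continuity, this gives the right-hand side of (5). □

## A.3 Proof of Theorem 4

Let $\delta=1$. We specify the law of $Y$ and take $\Sigma=n\,\mathrm{Cov}(Y)$. With $\Sigma$ known, $Y$ is sufficient for the means, so we may regard $J$ as a randomized function of $Y$.

*Construction.* The quantile $t$ satisfies $t\le\sqrt{2\log(k/\alpha)}$. Let $d$ be the largest integer with $2^d(1+d^2t)\le k-1$. For large $k$ we have $1\le d\le\log_2k$, and maximality gives

$$2^d\ge\kappa'k/(\log k)^{5/2}\tag{9}$$

for some $\kappa'>0$ depending only on $\alpha$.

Divide each of the $d2^{d-1}$ edges of the cube $\{0,1\}^d$ into $\lceil2dt\rceil$ equal pieces. This produces at most $2^d(1+d^2t)$ points, including the vertices. Divide one edge into more equal pieces, if necessary, so that there are exactly $k-1$ points. Each point is a system with mean $0$. The remaining system, System 0, has mean $1$, so $\mu$ is a slippage configuration.

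For a vertex $v$ and a point $x$, let $\lambda_v(x)$ be the linear interpolation weight of $v$ at $x$. It equals $1$ at $v$, decreases linearly to $0$ along each edge leaving $v$, and vanishes elsewhere. Thus $\sum_v\lambda_v(x)=1$.

Let $\zeta_1,\dots,\zeta_d$, $(\eta_v)$, $(\omega_x)$, and $Z_0$ be independent standard normals. Define

$$N_v=d\sum_{r=1}^dv_r\zeta_r+\eta_v,\qquad Z_x=\sum_v\lambda_v(x)N_v+\gamma\,\omega_x.$$

The covariance matrix is positive definite for every $\gamma>0$.

*Proof of (i).* First take $\gamma=0$. For adjacent vertices $u$ and $v$, $\mathrm{Var}(N_u-N_v)=d^2+2<4d^2$. Consecutive points $x,y$ on an edge therefore have $tS_{xy}<1$, so $W_{xy}=0$.

Almost surely, the estimators are strictly monotone along every edge. Every interior point is then eliminated by a neighbor. A vertex $v$ is also eliminated by a neighbor unless $N_v>N_u$ for all $d$ adjacent vertices $u$. Let $M$ count the vertices with this property.

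Given $\eta_v$, the $d$ differences $N_u-N_v$ are independent $\mathcal N(-\eta_v,d^2+1)$ variables. Concavity of $\log\Phi$ gives $2\Phi(y)\le\exp(y\sqrt{2/\pi})$ for all $y$. Hence, for a standard normal $\eta$,

$$\mathbb EM=\mathbb E\Big[\Big(2\Phi\big(\eta/\sqrt{d^2+1}\big)\Big)^d\Big]\le\exp\Big(\frac{d^2}{\pi(d^2+1)}\Big)<1.4.$$

Now let $\gamma\downarrow0$ with $k$ fixed. The thresholds between consecutive points remain zero for small $\gamma$. The signs of all differences between consecutive points agree with those at $\gamma=0$ with probability tending to one. Allowing for System 0, we obtain

$$\limsup_{\gamma\downarrow0}\mathbb E_\mu|I|\le1+\mathbb EM<2.4.$$

Fix $\gamma>0$ for which $\mathbb E_\mu|I|<3$.

*Proof of (ii).* For each vertex $v$, let $\mu^v$ give mean $2\lambda_v(x)$ to each point $x$ and mean $1$ to System 0. The largest mean is $2$, so the good systems under $\mu^v$ are

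$$U_v=\{x:\lambda_v(x)>1/2\}.$$

These sets are pairwise disjoint. Goal PGSS requires $\mathbb P_{\mu^v}(J\cap U_v\ne\emptyset)\ge1-\alpha$.

The law of $Y$ under $\mu^v$ is obtained from its law under $\mu$ by changing the mean of the single variable $\eta_v$ from $0$ to $2$. The event $\{J\cap U_v\neq\emptyset\}$ is thus a randomized test of $\mathcal N(0,1)$ against $\mathcal N(2,1)$ with power at least $1-\alpha$. By the Neyman–Pearson lemma, its size is at least $\Phi(z_\alpha-2)$. Therefore

$$\mathbb E_\mu|J|\ge\sum_v\mathbb P_\mu(J\cap U_v\ne\emptyset)\ge2^d\,\Phi(z_\alpha-2).$$

Inequality (9) completes the proof, with $\kappa=\kappa'\Phi(z_\alpha-2)$. □
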